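\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\new}[1]{{\em #1}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\zero}{\varepsilon}
\newcommand{\unit}{e}
\newcommand{\lres}{\backslash}
\newcommand{\set}[2]{\{#1\mid\,#2\}}
\newcommand{\rowspace}{\mathcal{R}}
\newcommand{\colspace}{\mathcal{C}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\title[Dimension Thresholds in Idempotent Semimodules]{Dimension Thresholds for Extension and Separation in Idempotent Semimodules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask in which dimension the Hahn-Banach theorems can first fail over a semiring $\sK$ with an idempotent addition. For every $n$, we construct a commutative $\sK$ such that extension of linear forms and separation by pairs of linear forms both hold for the finitely generated subsemimodules of $\sK^n$, and both fail in $\sK^{n+1}$. More generally, the sizes of the matrices giving counterexamples can form any upward closed set. The situation changes for complete semirings, complete subsemimodules and continuous forms. There, extension in dimension two implies extension in every finite dimension, and two is optimal; separation in dimension three implies separation in every finite dimension. Nevertheless, no dimension suffices as a test for all the others. For every infinite regular cardinal $\kappa$, we construct a complete commutative semiring for which extension first fails in dimension $\kappa$, and a complete noncommutative semiring for which separation first fails in dimension $\kappa$.
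\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the way the Hahn-Banach theorems over an idempotent semiring $\sK$ depend on the dimension.

Let $V$ be a subsemimodule of a free semimodule $\sK^I$; we call $|I|$ the \new{dimension}. The analytic form of the Hahn-Banach theorem, or \new{extension}, asserts that the linear forms on $V$ extend to $\sK^I$. The geometric form, or \new{separation}, asserts that for every $x\notin V$ there are two linear forms $y,y'$ such that
\begin{equation}\label{e-sep}
yv=y'v,\ \forall v\in V,\qquad\text{and}\qquad yx\neq y'x\enspace.
\end{equation}
Both hold for the finitely generated subsemimodules of $\sK^n$ when $\sK$ is the max-plus semiring $(\R\cup\{-\infty\},\max,+)$ or the Boolean semiring $\B$.

Separation theorems of this type go back to \citet{zimmermann}, and an extension theorem was given by \citet{lms}. \citet{cgq} proved both forms, in every finite or infinite dimension, over the complete semirings which they call reflexive. The finitely generated case was later singled out, under the name of exactness, by \citet{wjk}. \citet{shitov} determined the exact semifields, \citet{jn} related exactness to a condition on the principal ideals of all the matrix semirings over $\sK$, and \citet{jv} studied injectivity over involutive semirings.

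These results treat all finite dimensions at once. For a ring, there is a good reason to do so: by the criterion of \citet{baer}, extension from all the submodules in dimension one implies extension in every module. One may therefore hope to replace reflexivity by the mere validity of the theorem in some fixed dimension. We examine here how much of this hope is justified.

For arbitrary idempotent semirings and finitely generated subsemimodules, none of it is. A matrix with $p$ rows and $q$ columns carries both an extension problem in dimension $p$ and a separation problem in dimension $q$. We show that the sizes $(p,q)$ for which a counterexample exists can form {\em any} upward closed set, already for countable commutative semirings (Theorem~\ref{th-shapes} below). In particular, both forms may hold up to any given dimension and fail in the next one.

In the setting of \citet{cgq}, where the semiring and the subsemimodules are complete and the forms are continuous, this hierarchy collapses. Extension in $\sK^2$ implies extension in $\sK^n$ for all finite $n$ (Theorem~\ref{th-two}), whereas extension in $\sK$ does not. Separation in $\sK^3$ implies separation in $\sK^n$ for all finite $n$ (Theorem~\ref{th-three}).

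The hierarchy then reappears among the infinite cardinals. Every infinite regular cardinal is the first dimension in which extension fails for some complete commutative semiring (Theorem~\ref{th-group}). It is also the first dimension in which separation fails for some complete noncommutative semiring (Theorem~\ref{th-ordinal}). Since successor cardinals are regular, neither form admits a Baer criterion, however large the test dimension. We do not settle the case of singular cardinals, nor whether the number three is optimal; see Remark~\ref{rem-open}.

The closest earlier negative result that we know of is the failure of Baer's criterion, that is, of the test in dimension one, for semimodules; see \citet{ilin}. To our knowledge, it was not known whether a larger fixed dimension could serve as a test for either form. In module theory, injectivity and purity with respect to matrices of a given size were studied by \citet{cdlz} and \citet{ac}. Our constructions borrow several standard devices. Rings of eventually constant sequences are a familiar source of counterexamples in ring theory. Trivial extensions by a dual, and their unrolled version, are used as in \citet{hw}; see \citet{rosenthal} for the doubling of a complete semiring by its dual. The uncountable groups of \S\ref{sec-group} are weak topological sums, whose covering properties were studied by \citet{comfort}.

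\section{Preliminaries}
\subsection{Semirings and Semimodules}
Our notation is that of \citet{cgq}. All semirings have an idempotent addition $\oplus$, an absorbing zero $\zero$ and a unit $\unit$. They are ordered by $a\leq b\iff a\oplus b=b$, and so are their semimodules. Scalars act on the right unless the contrary is stated. We write $[n]=\{1,\dots,n\}$.

A map is \new{continuous} if it preserves arbitrary sups, including the empty one. A semiring or a semimodule is \new{complete} if it has arbitrary sups, denoted by $\bigoplus$, and if its product or action is continuous in each argument. A \new{complete subsemimodule} is a subset closed under arbitrary sups and under the action. The image of a complete subsemimodule by a continuous linear map is again one. If $V$ is a complete subsemimodule, $P_V(x)$ denotes the greatest element of $V$ below $x$. Thus
\begin{equation}\label{e-proj}
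v\leq x\iff v\leq P_V(x),\qquad\forall v\in V\enspace.
\end{equation}

Let $\sK$ be complete. The continuous linear forms on $\sK^I$ are the maps $x\mapsto yx=\bigoplus_i y_ix_i$, with $y\in\sK^I$. We denote by $a\lres b$ the greatest $\lambda$ with $a\lambda\leq b$, and by $b/a$ the greatest $\lambda$ with $\lambda a\leq b$. The semiring $\sK$ is \new{reflexive} if there is a $\varphi\in\sK$ such that $\varphi/(\lambda\lres\varphi)=\lambda=(\varphi/\lambda)\lres\varphi$ for all $\lambda$.

\subsection{Extension, Separation and Exact Matrices}
For a complete semiring $\sK$, we say that \new{extension holds in $\sK^I$} if every continuous linear form on a complete subsemimodule of $\sK^I$ is the restriction of a continuous linear form on $\sK^I$. We say that \new{separation holds in $\sK^I$} if, for every complete subsemimodule $V$ of $\sK^I$ and every $x\notin V$, some continuous linear forms $y,y'$ satisfy~\eqref{e-sep}. Each property passes to smaller dimensions, as one sees by adding zero coordinates. We shall need the following case of \citet[Corollaries~35 and~40]{cgq}.

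\begin{thm}[Cohen, Gaubert and Quadrat]\label{th-cgq}
If $\sK$ is complete and reflexive, extension and separation hold in $\sK^I$ for every set $I$.\qed
\end{thm}

Let now $\sK$ be arbitrary, and let $A\in\sK^{p\times q}$, with $p,q\geq1$ finite. The column space $\colspace(A)=\set{Ax}{x\in\sK^q}$ is a right semimodule, and the row space $\rowspace(A)=\set{yA}{y\in\sK^{1\times p}}$ is a left semimodule. A row vector $k\in\sK^{1\times q}$ is \new{compatible} with $A$ if $Ax=Ax'$ implies $kx=kx'$. We call $A$ \new{exact} if the system $yA=k$ has a solution for every compatible $k$. The next observation is in \citet[\S3]{wjk}.

\begin{lem}\label{lem-exact}
The following are equivalent: the matrix $A$ is exact; every linear form on $\colspace(A)$ extends to $\sK^p$; every point outside $\rowspace(A)$ is separated from $\rowspace(A)$ by a pair of left linear forms on $\sK^{1\times q}$.
\end{lem}
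\begin{proof}
The linear forms on $\colspace(A)$ are the maps $Ax\mapsto kx$ with $k$ compatible, and $y$ extends such a form exactly when $yA=k$. The left linear forms on $\sK^{1\times q}$ are given by column vectors, and two of them, $x$ and $x'$, agree on $\rowspace(A)$ exactly when $Ax=Ax'$. So the compatible vectors are those which cannot be separated from $\rowspace(A)$.
\end{proof}

We denote by $F(\sK)$ the set of the pairs $(p,q)$ such that some $p\times q$ matrix over $\sK$ is not exact. A matrix which is not exact remains so when a zero row or a zero column is appended. Hence $F(\sK)$ is upward closed for the product order.

\subsection{Boolean Duals and Trivial Extensions}\label{sec-dual}
For a complete lattice $X$, let $X^*$ be the lattice of continuous maps $X\to\B$. Its elements are the maps $\sigma_u$, $u\in X$, where $\sigma_u(v)=\zero$ if, and only if, $v\leq u$. They distinguish the points of $X$. Since $\theta\leq\sigma_u$ is equivalent to $\theta(u)=\zero$, every element of $X^{**}$ is the evaluation at a point of $X$. If $Q$ is a complete semiring, $Q^*$ is a complete bisemimodule for the actions
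\[
(a\theta)(x)=\theta(xa),\qquad(\theta a)(x)=\theta(ax)\enspace.
\]

If $M$ is a complete $Q$-bisemimodule, the \new{trivial extension} $Q\ltimes M$ is the complete semiring $Q\times M$, with componentwise addition and with the product
\[
(a,m)(a',m')=(aa',am'\oplus ma')\enspace.
\]
It contains $Q=Q\times\{\zero\}$, and the first projection is a morphism of semirings which fixes $Q$.

\begin{lem}\label{lem-triv}
If $R$ is a finite commutative semiring, every matrix over $\widehat R=R\ltimes R^*$ is exact.
\end{lem}
\begin{proof}
The semiring $\widehat R$ is finite and commutative. The map $\tau(a,\theta)=\theta(\unit)$ is continuous, so that $\tau=\sigma_\varphi$ for some $\varphi\in\widehat R$. The element $\lambda\lres\varphi$ determines the map $\mu\mapsto\tau(\lambda\mu)$. This map determines $\lambda$, because
\[
\tau\big((a,\theta)(a',\theta')\big)=\theta'(a)\oplus\theta(a')\enspace.
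\]
Since $(\varphi/(\lambda\lres\varphi))\lres\varphi=\lambda\lres\varphi$ always holds, we get $\varphi/(\lambda\lres\varphi)=\lambda$. Thus $\widehat R$ is reflexive. By finiteness, column spaces are complete and linear forms are continuous, and we conclude by Theorem~\ref{th-cgq} and Lemma~\ref{lem-exact}.
\end{proof}

\section{Failure in a Prescribed Finite Dimension}
\subsection{Eventually Constant Sequences}
Let $S\subset R$ be finite commutative semirings. We say that $S$ is \new{$(p,q)$-pure} in $R$ if every system $yA=k$, with $A\in S^{p\times q}$ and $k\in S^{1\times q}$, which has a solution over $R$ also has one over $S$. Such a system has $p$ unknowns and $q$ equations.

Let $\sK(R,S)$ be the set of the sequences $(x(t))_{t\geq0}$ of elements of $\widehat R$ which are eventually constant, with final value in $S$. With termwise operations, it is a countable commutative semiring.

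\begin{prop}\label{prop-seq}
All the $p\times q$ matrices over $\sK(R,S)$ are exact if, and only if, $S$ is $(p,q)$-pure in $R$.
\end{prop}
\begin{proof}
Assume purity, and let $k$ be compatible with $A$ over $\sK(R,S)$. Using vectors $x,x'$ which vanish except at the index $t$, we see that $k(t)$ is compatible with $A(t)$ over $\widehat R$. By Lemma~\ref{lem-triv}, each system $y(t)A(t)=k(t)$ has a solution over $\widehat R$. For large $t$, this is one and the same system, with data in $S$. The projection $\widehat R\to R$ gives it a solution over $R$, and purity gives it one over $S$. Choosing the latter for all large $t$, we obtain a solution of $yA=k$ over $\sK(R,S)$.

Conversely, let $yA=k$ have data in $S$ and a solution over $R$. Regard the entries of $A$ and $k$ as constant sequences. The solution shows, term by term, that $k$ is compatible with $A$ over $\sK(R,S)$. By exactness there is a solution over $\sK(R,S)$, and its final value is a solution over $S$.
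\end{proof}

\subsection{A System with $m$ Unknowns and $n$ Equations}
Fix $m,n\geq1$. We now build a pair $S\subset R$ such that $m$ unknowns and $n$ equations are both needed to tell $S$ from $R$.

The elements of $\Omega=[m]\times[n]$ are called \new{cells}, and the sets $C_j=[m]\times\{j\}$ are called \new{columns}. Let $E$ consist of the subsets of $\Omega$ which contain at most one whole column, ordered by inclusion, together with an additional greatest element $\top$. This is a lattice. The sum of a family of sets in $E$ is their union if this union contains at most one whole column, and it is $\top$ otherwise. The subset
\[
E_0=\{\varnothing,C_1,\dots,C_n,\top\}
\]
is closed under sums. Every $x\in E$ has a least upper bound $\overline x$ in $E_0$.

We introduce \new{new letters} $a_i$ and \new{old letters} $b_i$, $c_{il}$, for $i\in[m]$ and $l\in[n]$. The index $i$ is the \new{row} of the letter. The product of a letter of row $i$ by a cell $(i',j)$ is the element $\top$ of $E$ when $i'\neq i$. The other products are
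\begin{equation}\label{e-table}
a_i\cdot(i,j)=\{(i,j)\},\qquad
b_i\cdot(i,j)=\varnothing,\qquad
c_{il}\cdot(i,j)=\begin{cases}C_j&\text{if }j\neq l,\\ \top&\text{if }j=l.\end{cases}
\end{equation}
Let $U$, $U_0$ and $D$ be the lattices of the sets of letters, of old letters, and of cells, respectively. For $u\in U$ and $d\in D$, let $u\cdot d\in E$ be the sum of the products of a letter of $u$ by a cell of $d$. This operation is additive in each argument, and $U_0\cdot D\subset E_0$. We set
\[
R=\B\times U\times D\times E,\qquad S=\B\times U_0\times D\times E_0\enspace,
\]
with componentwise addition, and with the product
\begin{multline*}
(\beta,u,d,x)(\beta',u',d',x')\\
=(\beta\beta',\ \beta u'\oplus\beta'u,\ \beta d'\oplus\beta'd,\ \beta x'\oplus\beta'x\oplus u\cdot d'\oplus u'\cdot d)\enspace.
\end{multline*}
On the elements with $\beta=\zero$, this product is commutative and distributive, and it is associative because all products of three factors vanish. Since $R$ is obtained from these elements by adjoining a unit, it is a finite commutative semiring. Clearly, $S$ is a subsemiring.

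\begin{prop}\label{prop-pure}
The semiring $S$ is $(p,q)$-pure in $R$ whenever $p<m$ or $q<n$. It is not $(m,n)$-pure in $R$.
\end{prop}
\begin{proof}
For the second assertion, take
\[
A_{ij}=(\zero,\varnothing,\{(i,j)\},\varnothing),\qquad k_j=(\zero,\varnothing,\varnothing,C_j)\enspace.
\]
The elements $y_i=(\zero,\{a_i\},\varnothing,\varnothing)$ solve $yA=k$ over $R$. A solution over $S$ would give sets $u_i$ of old letters such that $\bigoplus_iu_i\cdot\{(i,j)\}=C_j$ for all $j$. No term of these sums is $\top$. Hence $u_i$ contains only letters of row $i$, and it contains no $c_{il}$, as we see by taking $j=l$. So $u_i\subset\{b_i\}$, and all the sums equal $\varnothing$, a contradiction.

For the first assertion, let $y_r=(\beta_r,u_r,d_r,x_r)\in R$, $r\in[p]$, solve a system with coefficients $A_{rs}=(\beta_{rs},u_{rs},d_{rs},x_{rs})\in S$ and right hand sides $k_s\in S$, $s\in[q]$. We shall modify only the $x_r$, and those $u_r$ which contain a new letter. This does not affect the components in $\B$ and in $D$ of the equations. Nor does it affect the component in $U$: if $u_r$ contains a new letter, then $\beta_{rs}=\zero$ for all $s$, since $k_s$ contains none.

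Let $f_s\in E_0$ be the last component of $k_s$. The last component of equation $s$ says that $f_s$ is the sum of the following \new{terms}, where $r$ ranges over $[p]$:
\begin{itemize}
\item[-] the elements $\beta_rx_{rs}$ and $u_{rs}\cdot d_r$, which lie in $E_0$;
\item[-] the elements $\beta_{rs}x_r$;
\item[-] the products of a letter of $u_r$ by a cell of $d_{rs}$.
\end{itemize}
If we replace $x_r$ by $\overline{x_r}$, the terms can only increase, and they remain below $f_s$. So we may assume that $x_r\in E_0$ for all $r$. Every term then lies in $E_0$, except possibly the terms $a_i\cdot(i,j)=\{(i,j)\}$, which we call \new{singletons}. It remains to remove the new letters.

Suppose that $q<n$. Choose $l$ such that $C_l$ is none of the $f_s$, and replace every $a_i$ by $c_{il}$. Only the singletons change. If $\{(i,j)\}$ is a term of equation $s$, then $f_s\in\{C_j,\top\}$, and $f_s=\top$ when $j=l$. By~\eqref{e-table}, this term is replaced by an element lying between itself and $f_s$. Hence all the equations still hold.

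Suppose that $p<m$. Replace every $a_i$ by $b_i$. This deletes the singletons and changes no other term. If equation $s$ has a term equal to $\top$, it still holds. Otherwise, for each $r$ with $d_{rs}\neq\varnothing$, all the letters of $u_r$ have the same row. The singletons of equation $s$ therefore occupy at most $p<m$ rows of $\Omega$. All its other terms are columns or are empty. So a column is contained in the union of the terms only if it is one of these other terms. If $f_s=C_j$, it follows that $C_j$ survives the deletion as a term. If $f_s=\top$, two distinct columns survive. If $f_s=\varnothing$, there is nothing to delete. In each case the equation still holds.
\end{proof}

\subsection{Independence of the Matrix Sizes}
\begin{thm}[Independence Theorem]\label{th-shapes}
Every upward closed set of pairs of positive integers is equal to $F(\sK)$ for some countable commutative idempotent semiring $\sK$.
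\end{thm}
\begin{proof}
By Propositions~\ref{prop-seq} and~\ref{prop-pure}, for all $m,n\geq1$ there is such a semiring $\sK_{m,n}$ with
\[
F(\sK_{m,n})=\set{(p,q)}{p\geq m,\ q\geq n}\enspace.
\]
Compatibility and solvability over a direct product are checked factor by factor, so that $F(\sK\times\sK')=F(\sK)\cup F(\sK')$. A nonempty upward closed set has finitely many minimal elements $(m,n)$, and we take the product of the corresponding $\sK_{m,n}$. The empty set is realized by the semirings of Lemma~\ref{lem-triv}.
\end{proof}

Applying Lemma~\ref{lem-exact} to $\sK_{n+1,n+1}$, we get:
\begin{cor}[Strictness of the Finite Hierarchy]\label{cor-strict}
For every $n\geq1$, there is a countable commutative idempotent semiring $\sK$ with the following properties. If $V$ is a finitely generated subsemimodule of $\sK^p$, with $p\leq n$, then every linear form on $V$ extends to $\sK^p$, and every point outside $V$ is separated from $V$ by a pair of linear forms. Each of these two assertions fails for some subsemimodule of $\sK^{n+1}$ with $n+1$ generators.\qed
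\end{cor}

\begin{rem}
The two thresholds can be prescribed independently. Over $\sK_{m,n}$, and for finitely generated subsemimodules, extension first fails in dimension $m$, and separation first fails in dimension $n$.
\end{rem}

\section{Complete Semirings: Tests in Dimensions Two and Three}
Throughout this section, $\sK$ is complete. It need not be commutative. Recall that extension and separation in $\sK^I$ refer to all the complete subsemimodules, and not only to the finitely generated ones.

\subsection{Extension}
Extension in the plane allows us to find one coefficient at a time.

\begin{lem}\label{lem-one}
Assume that extension holds in $\sK^2$. Let $W$ be a complete subsemimodule of $\sK^2$ containing $(\zero,\unit)$ and $(\lambda,k)$, and let $c\leq k$. Suppose that
\begin{equation}\label{e-cons}
(\lambda,c)\nu\leq(a,d)\implies k\nu\leq d,\qquad\forall(a,d)\in W,\ \forall\nu\in\sK\enspace.
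\end{equation}
Then there is a $g\in\sK$ such that $g\lambda\oplus c=k$ and $ga\leq d$ for all $(a,d)\in W$.
\end{lem}
\begin{proof}
Consider the continuous linear maps defined on $W\times\sK$ by
\[
\pi((a,d),\nu)=(a,d)\oplus(\lambda,c)\nu,\qquad\rho((a,d),\nu)=d\oplus k\nu\enspace.
\]
Suppose that $\pi((a,d),\nu)\leq\pi((a',d'),\nu')$. The vector $(a'',d'')=(a',d')\oplus(\lambda,k)\nu'$ belongs to $W$. Since $c\leq k$, it lies above both $(a,d)$ and $(\lambda,c)\nu$. By~\eqref{e-cons}, we get $d\oplus k\nu\leq d''=d'\oplus k\nu'$.

It follows that $\rho=f\circ\pi$ for some map $f$ defined on the image of $\pi$. This map is linear and continuous, because $\pi$ and $\rho$ are. Let $(a,d)\mapsto ga\oplus hd$ extend $f$ to $\sK^2$. Evaluating at $(\zero,\unit)$ gives $h=\unit$. Evaluating on $W$ then gives $ga\oplus d=d$, and evaluating at $(\lambda,c)$ gives $g\lambda\oplus c=k$.
\end{proof}

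\begin{thm}[Two Dimensional Test for Extension]\label{th-two}
Let $\sK$ be a complete idempotent semiring. If extension holds in $\sK^2$, it holds in $\sK^n$ for every finite $n$.
\end{thm}
\begin{proof}
Let $f$ be a continuous linear form on a complete subsemimodule $V$ of $\sK^n$. Let $g_i$ be the greatest scalar such that $g_iw_i\leq f(w)$ for all $w\in V$. Fix $v\in V$, and set $h_r=\bigoplus_{i\leq r}g_iv_i$, with $h_0=\zero$. We have $h_n\leq f(v)$, and we must prove the opposite inequality. We show by induction on $r=0,\dots,n$ that, for all $\mu\in\sK$ and $w\in V$,
\begin{equation}\label{e-ind}
(v_i\mu\leq w_i,\ \forall i>r)\implies f(v)\mu\leq h_r\mu\oplus f(w)\enspace.
\end{equation}
The case $r=n$, $\mu=\unit$, $w=\zero$ is what we need. The case $r=0$ holds because $f$ is monotone and linear.

Assume~\eqref{e-ind} for $r-1$, and let $\mu,w$ satisfy its premise for $r$. Set
\begin{gather*}
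\lambda=v_r\mu,\qquad c=h_{r-1}\mu\oplus f(w),\qquad k=f(v)\mu\oplus c\enspace,\\
W=\set{(a,d)\in\sK^2}{a\leq w'_r\text{ and }f(w')\leq d\text{ for some }w'\in V}\enspace.
\end{gather*}
Then $W$ is a complete subsemimodule. Taking $w'=\zero$ and $w'=v\mu$, we see that it contains $(\zero,\unit)$ and $(\lambda,k)$. To check~\eqref{e-cons}, let $(\lambda,c)\nu\leq(a,d)$, where $a\leq w'_r$ and $f(w')\leq d$. We have $v_i\mu\nu\leq(w\nu\oplus w')_i$ for all $i\geq r$. By the induction hypothesis,
\[
f(v)\mu\nu\leq h_{r-1}\mu\nu\oplus f(w)\nu\oplus f(w')=c\nu\oplus f(w')\leq d\enspace,
\]
and so $k\nu\leq d$.

Let $g$ be given by Lemma~\ref{lem-one}. Since $(w'_r,f(w'))\in W$ for all $w'\in V$, we have $g\leq g_r$. Therefore
\[
f(v)\mu\leq k=gv_r\mu\oplus c\leq h_r\mu\oplus f(w)\enspace,
\]
which proves~\eqref{e-ind} for $r$.
\end{proof}

\subsection{Separation}
Separation in dimension three allows us to merge two coordinates into one.

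\begin{lem}\label{lem-merge}
Assume that separation holds in $\sK^3$, and let $x_1,x_2\in\sK$. For $c=(c_1,c_2)\in\sK^2$ and $i=1,2$, set
\[
s^c_i=c_i\lres(c_1x_1\oplus c_2x_2)\enspace.
\]
There are scalars $\lambda_c$ such that $\bigoplus_c\lambda_c=\unit$, and $s_i^c\lambda_c\leq x_i$ for all $c$ and $i$.
\end{lem}
\begin{proof}
Let $z=(x_1,x_2,\unit)$ and $z^c=(s_1^c,s_2^c,\unit)$, so that $z\leq z^c$. The vectors $\bigoplus_cz^c\lambda_c$ form a complete subsemimodule $W$ of $\sK^3$. Suppose that two forms $y,y'$ agree on $W$. For $c=(y_1,y_2)$, the definition of $s^c_i$ gives $yz^c\leq yz$. Hence
\[
y'z\leq y'z^c=yz^c\leq yz\enspace,
\]
and $y'z=yz$ by symmetry. As separation holds in $\sK^3$, we conclude that $z=\bigoplus_cz^c\lambda_c$ for some scalars $\lambda_c$. The three coordinates of this equality give the result.
\end{proof}

\begin{thm}[Three Dimensional Test for Separation]\label{th-three}
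Let $\sK$ be a complete idempotent semiring. If separation holds in $\sK^3$, it holds in $\sK^n$ for every finite $n$.
\end{thm}
\begin{proof}
Let $n\geq4$, and assume by induction that separation holds in $\sK^{n-1}$. Let $V$ be a complete subsemimodule of $\sK^n$, and let $x$ be a point which no pair of forms separates from $V$. We must show that $x\in V$.

For $c\in\sK^2$, consider the continuous linear map
\[
T_c:\sK^n\to\sK^{n-1},\qquad T_cv=(c_1v_1\oplus c_2v_2,v_3,\dots,v_n)\enspace.
\]
A pair of forms separating $T_cx$ from $T_c(V)$ would give, by composition, a pair separating $x$ from $V$. So there is a $v^c\in V$ with $T_cv^c=T_cx$. In the notation of Lemma~\ref{lem-merge}, we have $v^c_i\leq s^c_i$ for $i=1,2$, and $v^c_i=x_i$ for $i\geq3$. The vector $v=\bigoplus_cv^c\lambda_c$ of $V$ therefore satisfies $v\leq x$, and $v_i=x_i$ for $i\notin\{1,2\}$.

The same argument, applied to the coordinates $3$ and $4$, yields $v'\in V$ with $v'\leq x$, and $v'_i=x_i$ for $i\notin\{3,4\}$. Thus $x=v\oplus v'\in V$.
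\end{proof}

\subsection{Finite Semirings}
\begin{exmp}[Dimension One Is Not Enough]\label{ex-chain}
Let $\sK$ be the chain $\zero<a<\unit$, with the minimum as product. Its subsemimodules are the sets $b\sK=\set{x}{bx=x}$, and a linear form on $b\sK$ satisfies $f(x)=f(b)x$. So extension and separation hold in dimension one. Now let
\[
A=\begin{pmatrix}\unit&a\\a&\zero\end{pmatrix},\qquad k=\begin{pmatrix}\unit&\zero\end{pmatrix}\enspace.
\]
The vector $Ax=(x_1\oplus ax_2,ax_1)$ determines $x_1$. Indeed, its first entry is $\unit$ exactly when $x_1=\unit$, and its second entry is $\zero$ exactly when $x_1=\zero$. Thus $k$ is compatible with $A$. But $yA=k$ would force $y_1=\zero$ and $y_2a=\unit$, which is impossible. By Lemma~\ref{lem-exact}, both properties fail in dimension two. In particular, the dimension in Theorem~\ref{th-two} is optimal.
\end{exmp}

A finite semiring is complete, and every subsemimodule of one of its finite powers is complete and finitely generated. Lemma~\ref{lem-exact}, Theorem~\ref{th-two}, and Theorem~\ref{th-three} applied to the opposite product give the following result. It shows that the semirings of Corollary~\ref{cor-strict} are necessarily infinite when $n\geq2$.

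\begin{cor}
For a finite idempotent semiring $\sK$, the following are equivalent: all matrices over $\sK$ are exact; extension holds in the right semimodule $\sK^2$; separation holds in the left semimodule $\sK^3$. In particular, exactness can be decided from the addition and multiplication tables.\qed
\end{cor}

\section{Failure in a Prescribed Infinite Dimension}
In this section, $\kappa$ is an infinite regular cardinal, identified with the set of the smaller ordinals. Regularity means that a union of fewer than $\kappa$ sets of size less than $\kappa$ has size less than $\kappa$. In particular, fewer than $\kappa$ ordinals below $\kappa$ have an upper bound below $\kappa$.

\subsection{Closed Subsets of a Group}\label{sec-group}
If $\kappa=\omega$, let $G$ be the group of all maps $\kappa\to\Z/2\Z$. If $\kappa>\omega$, let $G$ be the group of those with finite support. The nonzero subgroups
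\[
H_\alpha=\set{x\in G}{x(\beta)=0,\ \forall\beta<\alpha},\qquad\alpha<\kappa\enspace,
\]
form a decreasing chain with intersection $\{0\}$. Their cosets are a basis of a Hausdorff group topology on $G$. For every subset $C$ of $G$, the set $C+H_\alpha$ is open and closed, and the closure of $C$ is $\bigcap_\alpha(C+H_\alpha)$.

\begin{lem}\label{lem-cover}
Every open cover of a closed subset of $G$ has a subcover of size less than $\kappa$.
\end{lem}
\begin{proof}
By adding the complement to the cover, we may assume that the closed subset is $G$. If $\kappa=\omega$, then $G$ is compact. Let $\kappa>\omega$. For each $x$, choose $\alpha(x)$ such that $x+H_{\alpha(x)}$ lies in a member of the cover. For $\beta<\kappa$, the subgroup $G_\beta$ of the elements with support in $\beta$ has size less than $\kappa$. We may therefore choose $\beta_0<\beta_1<\cdots<\kappa$ such that $\alpha(x)\leq\beta_{j+1}$ for all $x\in G_{\beta_j}$. Let $\beta=\sup_j\beta_j<\kappa$. Supports being finite, we have $\alpha(x)\leq\beta$ for all $x\in G_\beta$. Since $G=G_\beta+H_\beta$, the sets $x+H_{\alpha(x)}$, with $x\in G_\beta$, cover $G$.
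\end{proof}

Let $\sK_G$ be the set of the closed subsets of $G$. The sum of a family is the closure of its union, and the product $CC'$ is the closure of $C+C'$. The closure of a union, or of a set $C+C'$, is unchanged when the arguments are replaced by their closures. Hence $\sK_G$ inherits from the power set of $G$ the structure of a complete commutative idempotent semiring, with $\zero=\varnothing$ and $\unit=\{0\}$.

\begin{thm}[Threshold for Extension]\label{th-group}
Let $\kappa$ be an infinite regular cardinal. Extension holds in $\sK_G^I$ if, and only if, $|I|<\kappa$.
\end{thm}
\begin{proof}
Let $|I|<\kappa$, and let $f$ be a continuous linear form on a complete subsemimodule $V$ of $\sK_G^I$. The sets
\[
g_i=\set{t\in G}{t+w_i\subset f(w),\ \forall w\in V}
\]
are closed, and $\bigoplus_ig_iv_i\leq f(v)$ for all $v\in V$. To prove equality, we fix $v\in V$ and a point $z$ outside $\bigcup_i(g_i+v_i)$, and we show that $z\notin f(v)$.

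Let $i\in I$ and $x\in v_i$. Since $z-x\notin g_i$, there are $w\in V$ and $x'\in w_i$ with $z-x+x'\notin f(w)$. After multiplying $w$ by the scalar $\{x-x'\}$, we have $x\in w_i$ and $z\notin f(w)$. As $f(w)$ is closed, $z\notin f(w)+H_\alpha$ for some $\alpha=\alpha(i,x)$. The vector $w^{i,x}=wH_\alpha$ belongs to $V$, and
\[
x+H_\alpha\subset w^{i,x}_i,\qquad(z+H_\alpha)\cap f(w^{i,x})=\varnothing\enspace.
\]
By Lemma~\ref{lem-cover}, each $v_i$ is covered by fewer than $\kappa$ of the cosets $x+H_{\alpha(i,x)}$. By regularity, there is a set $J$ of fewer than $\kappa$ pairs $(i,x)$ such that $v\leq\bigoplus_Jw^{i,x}$, and the corresponding $\alpha(i,x)$ have an upper bound $\beta<\kappa$. The open set $z+H_\beta$ meets no $f(w^{i,x})$ with $(i,x)\in J$. Hence it does not meet the closure of their union, which contains $f(v)$. So $z\notin f(v)$, and $(g_i)$ extends $f$.

For the converse, consider the continuous linear map
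\[
\sK_G\to\sK_G^\kappa,\qquad C\mapsto(H_\alpha C)_{\alpha<\kappa}\enspace.
\]
It is injective, since $C=\bigcap_\alpha(C+H_\alpha)$. Its inverse is therefore a continuous linear form on its image. An extension $y$ of this form would satisfy $\{0\}=\bigoplus_\alpha y_\alpha H_\alpha$. This is impossible, because each $y_\alpha H_\alpha$ is either empty or has more than one point.
\end{proof}

\subsection{A Semiring of Maps of Ordinals}
We turn to separation. The proof of Theorem~\ref{th-three} rested on merging coordinates. We shall arrange that fewer than $\kappa$ coordinates can be merged, but not $\kappa$ of them.

Let $L$ be the complete chain of the ordinals $\xi\leq\kappa$. Let $Q$ be the set of the continuous maps $a:L\to L$ such that
\begin{equation}\label{e-jump}
a(\xi)<a(\xi+1)\implies a(\xi)\geq\xi,\qquad\forall\xi<\kappa\enspace.
\end{equation}

\begin{lem}With pointwise sups and composition, $Q$ is a complete idempotent semiring.
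\end{lem}
\begin{proof}
The continuous maps $L\to L$ form a complete semiring, and $Q$ contains its zero and its unit. Let $a=\bigoplus_ia_i$ with $a_i\in Q$. If $a(\xi)<a(\xi+1)$, then $a_i(\xi)<a_i(\xi+1)$ for some $i$, and so $a(\xi)\geq a_i(\xi)\geq\xi$.

Next, let $a,b\in Q$, and suppose that $b(a(\xi))<b(a(\xi+1))$. Then $a(\xi)\geq\xi$. By continuity, there is a greatest $\zeta$ with $b(\zeta)=b(a(\xi))$. We have $a(\xi)\leq\zeta<a(\xi+1)\leq\kappa$ and $b(\zeta)<b(\zeta+1)$. Hence $b(a(\xi))=b(\zeta)\geq\zeta\geq\xi$.
\end{proof}

The action of $Q$ on $L$ carries the obstruction that we want. We must place it inside a semiring without creating obstructions in smaller dimensions. Set
\[
Q_0=\B,\quad M_0=L,\qquad Q_n=Q,\quad M_n=Q^*\quad(1\leq n<\omega)\enspace.
\]
Each $M_n$ has commuting continuous actions of $Q_{n+1}$ on the left and of $Q_n$ on the right, the left action on $L$ being evaluation. The left actions are \new{faithful}: distinct elements of $Q$ act differently. We define
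\[
\sK_L=\Big(\prod_nQ_n\Big)\ltimes\Big(\prod_nM_n\Big)\enspace.
\]
Explicitly, an element of this complete noncommutative semiring is a sequence $(q_n,m_n)_{n<\omega}$ with $q_n\in Q_n$ and $m_n\in M_n$, and
\begin{equation}\label{e-prod}
(q_n,m_n)_n\,(q'_n,m'_n)_n=(q_nq'_n,\ q_{n+1}m'_n\oplus m_nq'_n)_n\enspace.
\end{equation}

Fix a set $I$, and let $X_n$ be the right $Q_n$-semimodule $Q_n^I\times M_n^I$. We call a map $Y:X_n\to M_n$ \new{elementary} if it has the form
\begin{equation}\label{e-elem}
Y\big((q^i)_i,(m^i)_i\big)=\bigoplus_{i\in I}(\mu_iq^i\oplus a_im^i),\qquad\text{with }\mu_i\in M_n,\ a_i\in Q\enspace.
\end{equation}

\begin{lem}\label{lem-elem}
Assume that $|I|<\kappa$. Let $W$ be a complete subsemimodule of $X_n$, and let $x\in X_n$, $x\notin W$. There are two elementary maps which agree on $W$ and differ at $x$.
\end{lem}
\begin{proof}
Let $x'=P_W(x)$, so that $x'<x$.

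Suppose first that $n\geq1$. By~\eqref{e-proj}, the elements $\sigma_x$ and $\sigma_{x'}$ of $X_n^*$ agree on $W$, and they differ at $x$. By \S\ref{sec-dual}, every $\sigma\in X_n^*$ can be written as
\[
\sigma\big((q^i)_i,(m^i)_i\big)=\bigoplus_i\big(\mu_i(q^i)\oplus m^i(a_i)\big),\qquad\text{with }\mu_i\in Q^*,\ a_i\in Q\enspace.
\]
The elementary map $Y$ with these coefficients satisfies $Y(v)(b)=\sigma(vb)$ for all $v\in X_n$ and $b\in Q$. The two maps obtained in this way from $\sigma_x$ and $\sigma_{x'}$ agree on $W$, since $W$ is closed under the action. They differ at $x$, as we see by taking $b=\unit$.

Suppose now that $n=0$. By regularity, there is a $\gamma<\kappa$ which bounds all the coordinates in $L$ of $x$ and $x'$ that are different from $\kappa$. For $u\in\{x,x'\}$, define
\[
Y_u(v)=\begin{cases}0&\text{if }v=\zero,\\ \gamma&\text{if }\zero\neq v\leq u,\\ \gamma+1&\text{if }v\not\leq u.\end{cases}
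\]
This map is continuous, so it is the sum of its restrictions to the individual coordinates. On a coordinate in $\B$, the restriction has the form $q\mapsto\mu q$. On a coordinate in $L$, it can increase between $\xi$ and $\xi+1$ only if $\xi=0$, or if $\xi$ is the corresponding coordinate of $u$. In the latter case $\xi\leq\gamma$. So the restriction satisfies~\eqref{e-jump}, and $Y_u$ is elementary. Finally, $Y_x$ and $Y_{x'}$ agree on $W$ by~\eqref{e-proj}, whereas $Y_x(x)=\gamma$ and $Y_{x'}(x)=\gamma+1$.
\end{proof}

\begin{thm}[Threshold for Separation]\label{th-ordinal}
Let $\kappa$ be an infinite regular cardinal. Separation holds in $\sK_L^I$ if, and only if, $|I|<\kappa$.
\end{thm}
\begin{proof}
We identify an element of $Q_n$, or of $M_n$, with the element of $\sK_L$ whose other components are zero. Let $\unit_n$ be the unit of $Q_n$, and let $\pi_n:\sK_L^I\to X_n$ be the projection. By~\eqref{e-prod}, the vector $v\unit_n$ retains the components $\pi_n(v)$ of $v$, and has all its other components zero.

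Let $|I|<\kappa$, let $V$ be a complete subsemimodule of $\sK_L^I$, and let $x\notin V$. Since $x=\bigoplus_nx\unit_n$, we have $\pi_n(x)\notin\pi_n(V)$ for some $n$. Lemma~\ref{lem-elem} provides elementary maps $Y,Y'$ which agree on $\pi_n(V)$ and differ at $\pi_n(x)$. With the coefficients~\eqref{e-elem} of $Y$, we form $y_i=a_i\oplus\mu_i\in\sK_L$, where $a_i\in Q_{n+1}$ and $\mu_i\in M_n$. We define $y'$ from $Y'$ in the same way. By~\eqref{e-prod},
\[
yv=Z(v)\oplus Y(\pi_n(v)),\qquad y'v=Z'(v)\oplus Y'(\pi_n(v))\enspace,
\]
where $Z(v)$ and $Z'(v)$ lie in $Q_{n+1}$. Thus $yx\neq y'x$, and it remains to show that $Z=Z'$ on $V$. For $v\in V$ and $m\in M_n$, we have $vm\in V$. Taking the component in $M_n$ of $(yv)m=y(vm)$, and likewise for $y'$, we find
\[
Z(v)m=Y(\pi_n(vm))=Y'(\pi_n(vm))=Z'(v)m\enspace.
\]
By faithfulness, $Z(v)=Z'(v)$.

For the converse, let $I=\kappa$, and regard $L^\kappa=M_0^\kappa$ as a subset of $\sK_L^\kappa$. Every scalar acts on it, from the right, either as the identity or as zero. Let $x\in L^\kappa$ be defined by $x_i=i$. The set
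\[
V=\{\zero\}\cup\set{v\in L^\kappa}{v\not\leq x}
\]
is then a complete subsemimodule which does not contain $x$. For each $j<\kappa$, it contains the vector $x^j$ obtained from $x$ by raising the coordinate $x_j$ to $j+1$.

On $L^\kappa$, any continuous linear form $y$ is given by $yv=\bigoplus_ia_i(v_i)\in L$, with $a_i\in Q$. Let $\delta=yx$. If $\delta=\kappa$, then $yx^j=yx$ for all $j$. If $\delta<\kappa$ and $j>\delta$, then $a_j(j)\leq\delta<j$, so that $a_j(j+1)=a_j(j)$ by~\eqref{e-jump}. In both cases, $yx^j=yx$ for all sufficiently large $j<\kappa$. Two forms which agree on $V$ must therefore agree at $x$.
\end{proof}

\begin{rem}
In each of the last two examples, the other form of the Hahn-Banach theorem already fails in dimension one. In $\sK_G$, the complete subsemimodule generated by the $H_\alpha$ does not contain $\unit$. It cannot be separated from $\unit$, because $yH_\alpha=y'H_\alpha$ for all $\alpha$ implies $y=y'$. In $\sK_L$, the form on $M_0$ which sends every nonzero element to $\unit_0$ has no extension, because $\sK_LM_0\subset M_0$. Hence, for right semimodules, the validity of one form up to any fixed cardinal does not even imply the one dimensional case of the other.
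\end{rem}

\begin{rem}\label{rem-open}
For a complete semiring, the first dimension in which extension fails, if there is one, is $1$, $2$, or infinite. The values $1$ and $2$ occur, and so does every infinite regular cardinal. The same is true of separation, except that we have neither realized nor excluded the value $3$. We do not know whether a singular cardinal can occur for either form, nor whether the semiring of Theorem~\ref{th-ordinal} can be replaced by a commutative one.
\end{rem}

\end{document}
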